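# Convex expansions of weakly o-minimal theories: model completeness and quantifier alternation

Claude

*Autonomous unpublished manuscript*

**Annotation:** We determine how badly model completeness can fail when one convex predicate is added to a model of a weakly o-minimal theory. The depth of such an expansion is the least n ≥ 1 for which all its definable sets are Σₙ over the original structure, with parameters. For a cut in a definable ordered group we prove, under two non-definability conditions, that its depth exceeds the depth of its invariance group by exactly one. We apply this to any countable non-archimedean model of the theory of an o-minimal expansion of the real field in a countable language. The depths of its cuts are exactly 1, 2, 3 if the theory is polynomially bounded, and exactly 1, 2, 3, …, ∞ otherwise. In particular, one convex valuation ring can make the quantifier hierarchy over a model of real exponentiation strict. Model completeness is then restored neither by finitely many definable relations nor by finitely many arbitrary convex sets. We also show that a cut which is quasisolitary over the model can destroy model completeness if parameters are not named.

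**Keywords:** Convex predicate, weak o-minimality, model completeness, quantifier alternation, exponential field.

## 1. Introduction

Adding convex predicates preserves weak o-minimality of a theory (B.S. Baizhanov [2], after D. Macpherson, D. Marker and C. Steinhorn [3]). It often preserves model completeness too. For example, a real closed field with a proper convex valuation ring has a model complete theory (G. Cherlin, M. Dickmann [4]). B.S. Baizhanov, S.S. Baizhanov, N.E. Sailaubay, O.A. Umbetbayev and T.S. Zambarnaya [1, Theorems 3, 4] state that model completeness of a weakly o-minimal theory is preserved whenever the new cut is solitary or quasisolitary.

We ask how much of this survives for other cuts. The *depth* $q(\mathcal M,P)$ is the least $n\ge1$ such that every set definable in $\langle\mathcal M,P\rangle$ is $\Sigma_n$ over $\mathcal M$, with parameters. If there is no such $n$, the depth is $\infty$. When $\mathcal M$ has a model complete theory, depth 1 means that the expansion is model complete after its elements are named.

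Earlier work gives upper bounds. The depth is 1 for $T$-convex subrings of o-minimal fields (L. van den Dries, A. Lewenberg [5]), and under more general conditions found by C. Ealy and J. Maříková [6], [7]. M. Tressl [8] looked for a natural model complete definable expansion of an o-minimal structure with an arbitrary cut. He obtained one from the invariance group and the invariance ring of the cut, under a $T$-convexity hypothesis. This covers polynomially bounded fields with archimedean prime model [9], so finiteness of the depth in that case is due to him. We know of no earlier lower bound beyond the failure of model completeness itself.

Sections 2 and 3 compare a cut with its invariance group. Suppose that the group is not definable in the original structure, and that the cut is not definable from the group. We show that the depth then rises by exactly one (Theorem 3). The method of replacing the predicate by a point near the cut comes from [1]–[3]. For cuts with trivial invariance group see also [10].

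Section 4 contains the main result, Theorem 6. It concerns a countable non-archimedean model of the theory of an o-minimal expansion of the real field, in a countable language. The set of depths of its cuts is $\{1,2,3\}$ in the polynomially bounded case and $\{1,2,\dots,\infty\}$ otherwise. So no bound on quantifier alternation holds for all cuts, even over real exponentiation, which is model complete and o-minimal by A. Wilkie [11]. Theorem 7 shows that the expansions sought in [8] cannot in general be finite. Our construction continues Tressl's passage from the cut to its group and ring by taking logarithms. Alternating translations with logarithms is a familiar way to analyse cuts in exponential fields; see, for instance, P. Freni [12].

Section 5 shows that Theorem 4 of [1], with the type taken over the model, needs named parameters.

## 2. Convex expansions. Upper bound

All structures are linearly ordered, and "definable" allows parameters. A theory is *weakly o-minimal* if, in each of its models, every definable subset of the line is a finite union of convex sets. By compactness, the number of convex components is then bounded in every definable family.

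**Theorem 1** (B.S. Baizhanov [2]). *An expansion of a model of a weakly o-minimal theory by convex unary predicates has a weakly o-minimal theory.*

Let $P\subseteq M$. An *$\mathcal M$-formula* is any formula of the language of $\mathcal M$ with parameters. The class $\Sigma_0(P)=\Pi_0(P)$ consists of the Boolean combinations of $\mathcal M$-formulas and formulas $P(x)$. Put $\Sigma_{n+1}(P)=\exists\bar z\,\Pi_n(P)$ and $\Pi_{n+1}(P)=\forall\bar z\,\Sigma_n(P)$. We use the same names for the sets that these formulas define. Thus $q(\mathcal M,P)$ is the least $n\geq 1$ such that all sets definable in $\langle\mathcal M,P\rangle$ are $\Sigma_n(P)$. If $\mathrm{Th}(\mathcal M)$ is model complete, these are the usual prefix classes for $n\ge1$.

In Sections 2 and 3, $\mathcal M$ is a model of a weakly o-minimal theory. We fix a convex set $H\subseteq M$ and an operation $+$, both definable without parameters, such that $\langle H,+,<\rangle$ is an ordered abelian group. A *cut* of a linear order is a non-empty proper initial segment. For a cut $C$ of $H$, its *derived set* is
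$$C'=\{h\in H^{>0}: C+h\subseteq C\}.$$
This is the positive part of the invariance group of $C$. It is closed under addition, and it is either empty or a cut of $H^{>0}$. We write
$$D=C',\qquad U=H^{>0}\setminus D,\qquad \mathcal N=\langle\mathcal M,D\rangle .$$
The theory of $\mathcal N$ is weakly o-minimal by Theorem 1. Since $D$ is $\Pi_1(C)$,
$$\Sigma_n(D)\subseteq\Sigma_{n+1}(C)\qquad(n\ge1).\tag{1}$$

A *neighbourhood* of $C$ is an interval $[u,v]$ with $u\in C$ and $v\in H\setminus C$. The intersection of two neighbourhoods is a neighbourhood. For an $\mathcal N$-formula $\varphi(\bar x,y)$, we write $\varphi(\bar a,C)$ if $\varphi(\bar a,y)$ holds for all $y$ in some neighbourhood of $C$.

**Fact 1.** *Suppose that $C$ is not definable in $\mathcal N$.*

*i) Every $Y\subseteq H$ definable in $\mathcal N$ contains a neighbourhood of $C$ or is disjoint from one. Hence the passage from $\varphi(\bar x,y)$ to $\varphi(\bar x,C)$ commutes with Boolean operations.*

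*ii) For every neighbourhood $[u,v]$ there is $\varepsilon\in U$ such that $[u+\varepsilon,v-\varepsilon]$ is a neighbourhood.*

**Proof of Fact 1.** i) The convex components of $Y$ and $H\setminus Y$ form a finite partition of $H$ into definable sets. As $C$ is not a union of them, one of them meets both $C$ and $H\setminus C$.

ii) For $h\in H\setminus U$ we have $u+h\in C$ and $v-h\notin C$. If $u+\varepsilon\notin C$ for all $\varepsilon\in U$, then $H\setminus C=u+U$. If $v-\varepsilon\in C$ for all $\varepsilon\in U$, then $C=v-U$. Either would make $C$ definable. So each endpoint can be moved by some element of $U$, and we take the smaller of the two. □

**Lemma 1.** *Suppose that $C$ is not definable in $\mathcal N$. Let $(Y_\varepsilon)_{\varepsilon\in U}$ be a family of subsets of $H$, definable in $\mathcal N$, with $Y_\varepsilon\supseteq Y_\delta$ for $\varepsilon\le\delta$. If its union $Y$ contains a neighbourhood of $C$, then so does some $Y_\varepsilon$.*

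**Proof of Lemma 1.** Suppose not. By Fact 1, each $X_\varepsilon=Y\setminus Y_\varepsilon$ has a convex component $K_\varepsilon$ containing a neighbourhood of $C$. The sets $X_\varepsilon$ shrink as $\varepsilon$ decreases, and their intersection is empty. Their numbers of components are bounded. So for some $i$, the set $J$ of those $\varepsilon$ for which $K_\varepsilon$ is the $i$-th component of $X_\varepsilon$ is coinitial in $U$. For $y\in H$ put
$$S_y=\{\varepsilon\in U: X_\varepsilon\text{ has an }i\text{-th component, and }y\text{ lies below it}\}.$$
This is a definable family.

Let $y\in C$. For all small enough $\varepsilon$ we have $y\notin K_\varepsilon$, and hence $y<K_\varepsilon$. So $S_y$ is coinitial in $U$. By weak o-minimality, it contains a non-empty initial segment of $U$.

If $y\notin C$, then $S_y\cap J=\emptyset$, so $S_y$ contains no such segment. We have defined $C$ in $\mathcal N$, a contradiction. □

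For an $\mathcal N$-formula $\varphi(\bar x,\bar z,y)$ put
$$(E\bar z\,\varphi)(\bar x,y):=\quad y\in H\ \wedge\ \exists\bar z\ \exists\varepsilon\in U\ \forall w\in[y,y+\varepsilon]\ \varphi(\bar x,\bar z,w).$$

**Lemma 2.** *Suppose that $C$ is not definable in $\mathcal N$. Then $(E\bar z\,\varphi)(\bar a,C)$ holds if and only if $\varphi(\bar a,\bar b,C)$ holds for some $\bar b$.*

**Proof of Lemma 2.** Let $\varphi(\bar a,\bar b,y)$ hold on a neighbourhood $[u,v]$, and take $\varepsilon$ from Fact 1 ii). Then $(E\bar z\,\varphi)(\bar a,y)$ holds on the neighbourhood $[u,v-\varepsilon]$.

Conversely, assume $(E\bar z\,\varphi)(\bar a,C)$. Apply Lemma 1 to
$$Y_\varepsilon=\{y\in H:\exists\bar z\,\forall w\in[y,y+\varepsilon]\ \varphi(\bar a,\bar z,w)\}.$$
Some $Y_\varepsilon$ contains a neighbourhood $[u,v]$. Since $\varepsilon\notin C'$, there is $y\in C$ with $y+\varepsilon\notin C$, and we may take $y\ge u$. Then $y\in Y_\varepsilon$. So for some $\bar b$, the formula $\varphi(\bar a,\bar b,w)$ holds on the neighbourhood $[y,y+\varepsilon]$. □

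**Theorem 2.** *For every cut $C$ of $H$ we have $q(\mathcal M,C)\le q(\mathcal M,C')+1$. If $C'$ is definable in $\mathcal M$, then $q(\mathcal M,C)=1$.*

**Proof of Theorem 2.** We claim that every set definable in $\langle\mathcal M,C\rangle$ has a definition
$$\exists u\in C\ \exists v\in H\setminus C\ \ \theta(\bar x,u,v),\tag{2}$$
where $\theta$ is an $\mathcal N$-formula. This is trivial if $C$ is definable in $\mathcal N$.

Otherwise, consider the sets $\{\bar a:\varphi(\bar a,C)\}$, for $\mathcal N$-formulas $\varphi$. Each of them has the form (2). They include all sets definable in $\mathcal M$. They include $C$, by taking $x\in H\wedge x\le y$ for $\varphi$. They are closed under Boolean operations by Fact 1 and under projections by Lemma 2. This proves the claim.

The first assertion now follows from (1). If $C'$ is definable in $\mathcal M$, then $\theta$ can be taken to be an $\mathcal M$-formula, which gives the second. □

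## 3. Derived cuts. Lower bound

We now show that the extra quantifier in (1) cannot be avoided. The key point is that Lemma 2 removes a whole block of quantifiers at once.

**Theorem 3.** *Suppose that $C$ is not definable in $\mathcal N=\langle\mathcal M,D\rangle$, where $D=C'$.*

*i) If $D$ has a $\Sigma_1(C)$-definition with parameters $\bar c$, then $D$ is definable in $\mathcal M$ over $\bar c,u,v$ for every sufficiently small neighbourhood $[u,v]$ of $C$.*

*Suppose in addition that $D$ is not definable in $\mathcal M$. Then:*

*ii) for $n\ge1$, a set definable in $\mathcal N$ is $\Sigma_{n+1}(C)$ if and only if it is $\Sigma_n(D)$;*

*iii) $q(\mathcal M,C)=q(\mathcal M,D)+1$.*

**Proof of Theorem 3.** Let $\Gamma_0$ be the class of formulas $\exists\varepsilon\in U\ \theta$, where $\theta$ is an $\mathcal M$-formula. For $n\ge1$ let $\Gamma_n=\Sigma_n(D)$. We take these classes up to equivalence in $\mathcal N$. Each of them is closed under existential quantification.

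*Claim.* Let $n\ge0$, and if $n\ge1$ assume that $D$ is not definable in $\mathcal M$. Then every $\Pi_n(C)$-formula in variables $\bar x,\bar z$ is equivalent to $\varphi(\bar x,\bar z,C)$ for some $\mathcal N$-formula $\varphi$ with $E\bar z\,\varphi\in\Gamma_n$.

*Proof of the claim.* For $n=0$, replace each $C(t)$ by $t\in H\wedge t\le y$ and use Fact 1. The result $\varphi$ is an $\mathcal M$-formula with no new parameters, so $E\bar z\,\varphi\in\Gamma_0$.

Let $n\ge1$. A $\Pi_n(C)$-set is the complement of a projection of a $\Pi_{n-1}(C)$-set. By induction, Lemma 2 and Fact 1, it is defined by $\varphi(\bar x,\bar z,C)$ with $\neg\varphi\in\Gamma_{n-1}$. Consider the formula
$$\forall w\in[y,y+\varepsilon]\ \varphi(\bar x,\bar z,w).\tag{3}$$
If $n\ge2$, it is $\Pi_{n-1}(D)$, and so $E\bar z\,\varphi$ is $\Sigma_n(D)$.

If $n=1$, exchanging two universal quantifiers puts (3) in the form $\forall\delta\in U\ \chi$, where $\chi$ is an $\mathcal M$-formula. Fix values of the free variables of (3). The set
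$$\{d\in H^{>0}:\forall\delta\in H\,(\delta\ge d\to\chi)\}$$
is a final segment of $H^{>0}$ definable in $\mathcal M$, so it differs from $U$. Therefore it contains $U$ if and only if it meets $D$. Thus (3) is equivalent to
$$\exists d\in D\ \forall\delta\in H\,(\delta\ge d\to\chi).$$
This formula is $\Sigma_1(D)$, and hence so is $E\bar z\,\varphi$. The claim is proved.

Now let $X$ be definable in $\mathcal N$ and also $\Sigma_{n+1}(C)$, with $n$ as in the claim. Write
$$X=\{\bar a:\exists\bar z\ \varphi(\bar a,\bar z,C)\},\qquad K:=E\bar z\,\varphi\in\Gamma_n .$$
No values of $\bar x,\bar z$ make the $\mathcal N$-formula $\bar x\notin X\wedge\varphi(\bar x,\bar z,y)$ true on a neighbourhood of $C$. Apply Lemma 2 to this formula and the whole tuple $\bar x\bar z$, and then apply Fact 1. It follows that
$$\exists\bar x\,(\bar x\notin X\wedge K(\bar x,y))$$
is false throughout every sufficiently small neighbourhood $[u,v]$.

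On the other hand, $\bar a\in X$ implies $K(\bar a,C)$ by Lemma 2, and so $K(\bar a,y)$ holds for some $y\in[u,v]$. Hence
$$X=\{\bar a:\exists y\in[u,v]\ K(\bar a,y)\}.\tag{4}$$
This is a $\Gamma_n$-definition. Together with (1), it proves ii).

For i), take $n=0$ and $X=D$. By (4),
$$D=\{a:\exists\varepsilon\in U\ \theta(a,\varepsilon)\},$$
where $\theta$ is an $\mathcal M$-formula over $\bar c,u,v$. Put
$$S=\{s\in H^{>0}:\exists a,\varepsilon\in H\ (a\ge s\wedge\varepsilon\ge s\wedge\theta(a,\varepsilon))\}.$$
If $s\in D$, then $s\in S$, with $a=s$. If $s\in S\cap U$, the witnesses satisfy $\varepsilon\in U$, so $a\in D$, which contradicts $a\ge s$. Thus $D=S$, and i) follows.

For iii), note that $q(\mathcal M,C)\ge2$ by i). If $q(\mathcal M,C)=n+1$ is finite, then every set definable in $\mathcal N$ is $\Sigma_{n+1}(C)$. So $q(\mathcal M,D)\le n$ by ii). Theorem 2 gives the opposite inequality. □

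## 4. O-minimal fields. Values of the depth

In this section $T$ is the complete theory of an o-minimal expansion of the ordered field $\mathbb R$, and $\mathcal M\models T$. The theory is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is eventually bounded in absolute value by a power of $x$. A convex subring of $M$ is *$T$-convex* if it is closed under all continuous functions $M\to M$ definable without parameters. Every convex subring is a valuation ring.

**Theorem 4** (C. Miller [13]). *If $T$ is not polynomially bounded, it defines the exponential function without parameters.*

**Theorem 5** (L. van den Dries, A. Lewenberg [5]). *If $T$ is model complete, so is the theory of its models with a proper $T$-convex subring.*

By first adding a predicate for each formula of $T$, we see that $q(\mathcal M,V)=1$ for every $T$-convex $V$, whether or not $T$ is model complete.

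The ring $\mathcal O$ of finite elements of $M$ is $T$-convex, because a continuous real function is bounded on each interval $[-m,m]$. If $T$ is polynomially bounded, every convex subring is $T$-convex, because each continuous function definable without parameters satisfies a bound $|f(x)|\le m(1+x^2)^m$.

**Theorem 6.** *i) If $T$ is polynomially bounded, then $q(\mathcal M,C)\le3$ for every cut $C$ of $M$.*

*Suppose now that the language and $M$ are countable, and that $M$ is non-archimedean.*

*ii) If $T$ is polynomially bounded, each of $1,2,3$ is the depth of a cut of $M$.*

*iii) Otherwise, each of $1,2,3,\dots,\infty$ is the depth of a cut of $M$, and also the depth of a convex valuation ring. Moreover, there is a convex valuation ring $V$ such that, for every $k\ge1$, some convex set is $\Pi_k(V)$ and not $\Sigma_k(V)$.*

**Proof of Theorem 6.** Let $H_0=\langle M,+\rangle$ and $H_1=\langle M^{>0},\cdot\rangle$. If $T$ defines $\exp$, let $H_{k+1}$ be the image of the ordered group $H_k$ under $\exp$. Write $+_k$ for the operation of $H_k$. Each $H_k$ is divisible, and the universe of $H_{k+1}$ is the positive cone of $H_k$. In the polynomially bounded case we use $H_2=(1,\infty)$ only as an ordered set. The derived set of a cut of $H_k$ is taken in the group $H_k$, so it is empty or a cut of $H_{k+1}$.

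We use two observations about rings.

* A cut of $H_2$ that contains $2$ and is closed under squaring equals $V\cap H_2$ for a convex subring $V$.
* For a convex subring $V$, the sets $V$ and $V\cap H_k$ give the same classes $\Sigma_n$ for $n\ge1$. Indeed, if $m$ is a natural number in $H_k$, then $x\in V$ if and only if $|x|+m\in V\cap H_k$.

*Proof of i).* If $C'=\emptyset$, the depth is 1 by Theorem 2. Otherwise $C'$ is closed under addition, so $2\in C''$. Also $C''$ is closed under multiplication. Thus $C''=V\cap H_2$ for a convex subring $V$, which is $T$-convex. So $q(\mathcal M,C'')=1$, and two applications of Theorem 2 give i).

*Construction of a tower.* Let $1\le n\le\infty$, with $n\le2$ if $T$ is polynomially bounded. If $n$ is finite, put $C_n=\mathcal O\cap H_n$. We construct cuts $C_k$ of $H_k$ for $k<n$, each containing all finite elements of $H_k$, such that
$$C_k'=C_{k+1},\qquad C_k\text{ is not definable in }\langle\mathcal M,C_{k+1}\rangle .\tag{5}$$

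Call an element *large* if it exceeds every natural number. The finite positive elements of $H_k$ are closed under $+_k$, by monotonicity and transfer from $\mathbb R$. So half of a large element, computed in $H_k$, is large.

*Step 1. Nested intervals.* Enumerate $M$ as $m_0,m_1,\dots$. Take a large $c_0$. For $k+1<n$, let $c_{k+1}$ be half of $c_k$ in $H_{k+1}$. Fix arbitrary sequences $\xi_k\in\{0,1\}^{\mathbb N}$ for $k<n$.

We define intervals $I_{k,s}=[a_{k,s},b_{k,s}]\subseteq H_k$ by recursion on $s$, for all $k<n$ at once. Let $l_{k,s}$ denote the length of $I_{k,s}$ in $H_k$. If $n$ is finite, let $b_{n,0},b_{n,1},\dots$ list all large elements, starting with $b_{n,0}=c_{n-1}$.

Put $I_{k,0}=[c_k,\,c_k+_kc_k]$. Then $l_{k,0}=c_k=b_{k+1,0}$. Given stage $s$, compute in $H_k$ and put
$$\delta=\min(l_{k,s}/8,\ b_{k+1,s}).$$
The three intervals
$$[a_{k,s}+j\delta,\ a_{k,s}+(j+1)\delta],\qquad j=1,3,5,$$
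are disjoint and lie in the interior of $I_{k,s}$. At least two of them omit $m_s$. Let $I_{k,s+1}$ be the first of those that omit $m_s$ if $\xi_k(s)=0$, and the second if $\xi_k(s)=1$. Thus $l_{k,s+1}=\delta$. By induction, all $b_{k,s}$ and $l_{k,s}$ are large.

Since $\bigcap_sI_{k,s}=\emptyset$, we may define
$$C_k=\{x\in H_k:\exists s\ x<a_{k,s}\}=\{x\in H_k:\forall s\ x<b_{k,s}\}.\tag{6}$$
This cut contains all finite elements of $H_k$. If $n$ is finite, the second description is valid for $C_n$ as well.

*Step 2. The derived sets.* For $k<n$ we have
$$C_k'=\{h\in H_{k+1}:\forall s\ h<l_{k,s}\}.\tag{7}$$
Indeed, if $h$ belongs to the right side, then $a_{k,s}+_kh<a_{k,s+1}$ for all $s$. If instead $h\ge l_{k,s}$ for some $s$, then $a_{k,s}\in C_k$ and $a_{k,s}+_kh\notin C_k$. In particular, $C_k'$ contains every finite element of $H_{k+1}$.

Next, $C_{k+1}$ is closed under $x\mapsto x+_kx$. This is clear when $k+1=n$. When $k+1<n$, applying $\exp$ $k$ times to the identity $x+x=x\cdot2$ gives
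$$x+_kx=x+_{k+1}t\qquad(x\in H_{k+1}),$$
where $t$ is a finite element of $H_{k+2}$. We have just seen that $t\in C_{k+1}'$.

Consequently $H_{k+1}\setminus C_{k+1}$ is closed under halving in $H_k$. It contains every $b_{k+1,s}$, so by induction it contains every $l_{k,s}$. Also $l_{k,s+1}\le b_{k+1,s}$. Now (6) and (7) give $C_k'=C_{k+1}$.

*Step 3. Non-definability.* Choose all bits $\xi_k(s)$ independently and uniformly at random. The interval $I_{k,s}$ depends on finitely many bits, all taken from sequences $\xi_j$ with $j\ge k$. Fix $k<n$ and a formula $\psi(x)$ with parameters. Since $M$ is countable, the event
$$\psi\text{ defines }C_k\text{ in }\langle\mathcal M,C_{k+1}\rangle$$
is Borel.

Fix all $\xi_j$ with $j\ne k$. This fixes $C_{k+1}$ and all $b_{k+1,s}$. Two different values of $\xi_k$ produce disjoint intervals at their first difference, and hence different cuts $C_k$. So the event holds for at most one value of $\xi_k$. By Fubini's theorem it has probability zero. There are only countably many such events, so some choice of bits satisfies (5).

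*Step 4. The depths.* Let $n$ be finite. The cut $C_n$ has no supremum, so it is not definable in $\mathcal M$. Its depth is 1 because $\mathcal O$ is $T$-convex. By (5) and Theorem 3,
$$q(\mathcal M,C_k)=n-k+1\qquad(0\le k\le n).$$
Thus $C_0$ has depth $n+1$. A definable cut has depth 1. This proves ii), and gives all finite depths of cuts in iii).

If $n=\infty$, then $q(\mathcal M,C_j)=q(\mathcal M,C_{j+k})+k$ for all $j,k$. So every $C_j$ has infinite depth.

Finally, let $n\ge3$. Then $x^2=x+_2e^2$ on $H_2$, and $e^2\in C_3=C_2'$. So $C_2=V\cap H_2$ for a convex valuation ring $V$, whose depth is $n-1$. The ring $\mathcal O$ has depth 1.

For $n=\infty$ and $k\ge1$, the set $C_{k+2}$ is $\Pi_k(C_2)$, by (1) applied to complements. It is not $\Sigma_1(C_{k+1})$, by Theorem 3 i). Applying Theorem 3 ii) $k-1$ times shows that it is not $\Sigma_k(C_2)$. □

*Remark.* If the language is uncountable, the same depths occur in suitable models of $T$. Indeed, (5) is expressed by a set of first-order sentences. So is the requirement, for finite $n$, that $C_n=V\cap H_n$ for a proper $T$-convex ring $V$. Finitely many of these sentences and axioms of $T$ involve only a countable sublanguage, where the construction applies. Compactness gives a model, and Step 4 applies to it.

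**Theorem 7.** *Under the assumptions of Theorem 6 iii), the ring $V$ can be chosen so that no expansion of $\langle\mathcal M,V\rangle$ of either of the following kinds has a model complete theory:*

*i) an expansion by constants and finitely many definable relations;*

*ii) an expansion by constants and finitely many arbitrary convex subsets of $M$.*

**Proof of Theorem 7.** Take $V$ from the infinite tower, so that $V\cap H_2=C_2$.

i) For some $j\ge1$, the new relations and their complements are all $\Sigma_j(V)$. Model completeness would give $q(\mathcal M,V)\le j$.

ii) Suppose that such an expansion is model complete. A convex set is a difference of two initial segments. So there are cuts $F_1,\dots,F_r$ of $M$ such that each $C_k$ with $k\ge2$ has an existential definition in $\langle\mathcal M,F_1,\dots,F_r\rangle$. We show that this puts realizations of all these $C_k$ in an extension of $M$ of finite dimension, and then that such realizations must be independent.

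Move the negations in the definition of $C_k$ to the atomic formulas. Replace each positive literal $F_i(t)$ by $t\le u_i$, and each literal $\neg F_i(t)$ by $t\ge v_i$. This gives an $\mathcal M$-formula $\theta_k(x,\bar u,\bar v)$.

Let $\Lambda$ be the set of tuples $(\bar u,\bar v)$ with $u_i\in F_i$ and $v_i\notin F_i$, directed by shrinking the intervals $[u_i,v_i]$. If $a\in C_k$, then $\theta_k(a,\bar u,\bar v)$ holds on a tail of $\Lambda$. If $a\notin C_k$, it holds nowhere on $\Lambda$.

Take an ultrapower $\mathcal M^*$ by an ultrafilter on $\Lambda$ that contains all tails. Let $\bar\alpha$ be the $2r$-tuple represented by the identity map. Then
$$C_k=\{a\in M:\mathcal M^*\models\theta_k(a,\bar\alpha)\}\qquad(k\ge2).$$
Let $p_k(y)$ be the partial type which says that $y$ lies in every neighbourhood of $C_k$. By o-minimality, $\theta_k(M^*,\bar\alpha)$ has finitely many boundary points, all in $\mathrm{dcl}(M\bar\alpha)$. Every neighbourhood of $C_k$, interpreted in $\mathcal M^*$, contains one of them. Hence one of them, say $\gamma_k$, realizes $p_k$.

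Put $m=2r+2$. We prove by downward induction on $k$ that $p_k(y_k)\cup\dots\cup p_m(y_m)$ determines a complete type over $M$, and that $\gamma_k,\dots,\gamma_m$ are dcl-independent over $M$. The induction starts with the empty tuple.

Let $\bar\gamma=(\gamma_{k+1},\dots,\gamma_m)$. Suppose that $f(\bar\gamma)$ realizes $p_k$ for some function $f$ definable in $\mathcal M$. For $a\in H_k$, we then have $a\in C_k$ if and only if $a<f(\bar\gamma)$. By the induction hypothesis and compactness, this holds if and only if $a<f$ throughout some product of neighbourhoods of $C_{k+1},\dots,C_m$. So $C_k$ is definable in $\langle\mathcal M,C_{k+1}\rangle$, contrary to (5).

Thus $p_k$ is not realized in $\mathrm{dcl}(M\bar\gamma)$. In particular $\gamma_k\notin\mathrm{dcl}(M\bar\gamma)$. Moreover, $p_k$ fixes the position of $y$ relative to every element of $\mathrm{dcl}(M\bar\gamma)$. By o-minimality it determines a complete type over $M\bar\gamma$. This completes the induction.

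So $\mathrm{dcl}(M\bar\alpha)$ contains $2r+1$ elements $\gamma_2,\dots,\gamma_m$ independent over $M$. This is impossible, since $\bar\alpha$ has length $2r$. □

**Corollary 1.** *Every countable non-archimedean model $\mathcal M$ of the model complete theory $\mathrm{Th}\langle\mathbb R;<,+,\cdot,\exp\rangle$ has a convex valuation ring $V$ with the following properties. The theory of $\langle\mathcal M,V\rangle$ is weakly o-minimal. For each $k\ge1$, some convex set is definable in $\langle\mathcal M,V\rangle$ by a $\Pi_k$-formula but by no $\Sigma_k$-formula, even with parameters.*

## 5. Quasisolitary cuts. Necessity of parameters

Let $p\in S_1(M)$ be non-algebraic, and work in a sufficiently saturated extension $\mathcal M^*$. Following [1], an $\mathcal M$-formula $\Phi(x,y)$ is *$p$-preserving* if, for each $\alpha\models p$, the set $\Phi(M^*,\alpha)$ lies strictly between two realizations of $p$. The type is *quasisolitary* if there is a greatest $p$-preserving formula convex to the right, and a greatest one convex to the left. The next fact shows that the second assertion of Theorem 2 concerns cuts of this kind.

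**Fact 2.** *In the setting of Section 2, suppose that $C'$ is definable in $\mathcal M$ and $C$ is not. Then $p=\{\varphi(y):\varphi(C)\}\in S_1(M)$ is quasisolitary.*

**Proof of Fact 2.** It suffices to show that $|x-y|\notin U$, for $x,y\in H$, is the greatest $p$-preserving formula. Its restrictions to $x\ge y$ and $x\le y$ are then the required formulas.

Let $\alpha\models p$. Choose $\varepsilon^*\in U(M^*)$ that is at most every element of $U(M)$. By Fact 1 ii), both $\alpha-\varepsilon^*$ and $\alpha+\varepsilon^*$ realize $p$. So our formula is $p$-preserving.

Let $\Phi$ be $p$-preserving, and suppose that $|x-\alpha|\in U(M^*)$ for some $x\in\Phi(M^*,\alpha)$. Apply Lemma 1 to
$$Y_\varepsilon=\{y\in H:\exists x\in H\,(\Phi(x,y)\wedge|x-y|\ge\varepsilon)\}.$$
We obtain two realizations of $p$ at distance at least $\varepsilon$, for some $\varepsilon\in U(M)$. But $C$ has a neighbourhood of length $\varepsilon$, and all realizations of $p$ lie in its interior. This is a contradiction. □

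**Theorem 8.** *There are a model $\mathcal K$ of a model complete weakly o-minimal theory and a cut $C$, whose type over $K$ is quasisolitary, such that $\mathrm{Th}\langle\mathcal K,C\rangle$ is not model complete.*

**Proof of Theorem 8.** Work in the Hahn field $\mathbb R((t^{\mathbb R}))$, where $t$ is a positive infinitesimal, with its valuation $\nu$. Let $K_0\subset K$ be the real closures of $\mathbb Q(t)$ and $\mathbb Q(t,t^{\sqrt2})$ in this field. Let $\mathcal K_0$ and $\mathcal K$ be these ordered fields with their rings of finite elements. By [4], $\mathcal K_0\prec\mathcal K$ and their theory is model complete. It is weakly o-minimal by Theorem 1. The value group of $K_0$ is $\mathbb Q$.

Fix rationals $0<r_0<r_1<\cdots$ converging to $\sqrt2$. For $\xi\in\{1,2\}^{\mathbb N}$ put
$$s_j=\sum_{i<j}\xi(i)t^{r_i},\qquad I_j=[s_j,\ s_j+3t^{r_j}],\qquad C=\{x\in K:\exists j\ x<s_j\}.$$
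The $I_j$ are nested neighbourhoods of $C$ with endpoints in $K_0$. Different sequences $\xi$ give eventually disjoint intervals, and hence different cuts. Since $K$ is countable, we can choose $\xi$ so that $C$ is not definable in $\mathcal K$ and no element of $K$ lies in all $I_j$. Then every neighbourhood of $C$ contains some $I_j$.

As in (7), the derived set of $C$ in $\langle K,+\rangle$ is
$$C'=\{h>0:\nu(h)\ge\sqrt2\}.$$
It is definable from $t^{\sqrt2}$. So the type of $C$ is quasisolitary by Fact 2.

If $\mathrm{Th}\langle\mathcal K,C\rangle$ were model complete, $C'$ would have an existential definition without parameters. By Theorem 3 i), it would be definable in $\mathcal K$ over the endpoints of some $I_j$, and hence over $K_0$. The set of elements of least value in $C'$ would then be non-empty and definable over $K_0$. Since $\mathcal K_0\prec\mathcal K$, this set would meet $K_0$. But $K_0$ has no element of value $\sqrt2$. □

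By Theorem 2, this expansion becomes model complete once the elements of $K$ are named. Theorem 7 shows that for general cuts no such repair is possible.
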